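# Only High Order Perceptrons Can Always Learn Gradually Without Forgetting: Tame Symmetric Classes with Three or More Inputs

Claude

*Autonomous unpublished manuscript*

Abstract — *A single-layered perceptron can be trained on any separable set of patterns without ever losing a pattern that it has already learned. We determine which other classes of classifiers allow this. The classes considered have at least three real inputs. They are tame (defined from finitely many real weights by arithmetic, comparisons, exponentials and restricted analytic functions) and symmetric (closed under invertible affine changes of the input and under exchange of the two labels). Fully connected networks of any fixed size with hard limiter, ReLU or sigmoid units are of this kind. We prove that, once limits are added, such a class either consists of exactly the polynomial threshold functions of some order, or contains two classifiers with no third one between them. In the second case there are a teacher and an initial classifier for which, on large random training sets, every classifier that forgets nothing corrects either almost none or almost all of the errors. Gradual learning without forgetting is then impossible. This case includes every tame symmetric class that can approximate the intersection of two non-parallel half-spaces.*

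Keywords — Perceptron, high order network, multilayered network, learning without forgetting, o-minimality.

## 1 INTRODUCTION

Perantonis and Virvilis (2000) train the perceptron under the constraint that correctly classified patterns remain correctly classified. Their convergence proof rests on a geometric fact: along the segment from the current weights to a solution, wrong bits are corrected and right bits are never disturbed. The same fact covers high order perceptrons, which threshold a polynomial of the input. Their paper ends by proposing algorithms for multilayered networks in which the number of wrong bits never increases. This raises the question of which networks can always be trained in such a way.

Most of what is known about obstacles to training concerns surrogate costs and particular architectures. Yun et al. (2019) and Christof and Kowalczyk (2022) construct spurious local minima for broad families of activations. Venturi et al. (2019) relate spurious valleys in networks with one hidden layer to the width of that layer. In continual learning, Lopez-Paz and Ranzato (2017) project the gradient so as to protect earlier tasks, and Schliserman et al. (2026) show that sequential training of homogeneous networks can forget catastrophically. These results do not exclude that some larger or better designed network admits the constrained strategy on every task it can represent. The property itself has been studied abstractly, as well-gradedness of set families (Doignon & Falmagne, 1997) and as betweenness in approximation theory (Dunham, 1969). We know of no classification of the networks that have it.

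In this paper we give such a classification. Say that a classifier lies *between* a student and a teacher if it agrees with them wherever they agree with each other. Gradual learning without forgetting requires, at the very least, that there be a third classifier between any two. We consider classes with $N\ge3$ inputs that are tame and symmetric in the sense of section 2.2. For the closure of such a class we prove:

> *There is a third classifier between any two distinct ones if and only if, for some $d\ge 1$, the closure consists of exactly the sets $\{p>0\}$, where $p$ runs over all nonzero polynomials of degree at most $d$.*

The result is global, assumes no smoothness of the decision boundaries, and does not depend on how the class is parametrized. It implies that once a tame symmetric class can express the intersection of two non-parallel half-spaces, no finite addition of units or layers that keeps it tame and symmetric restores the property. Here the network is fixed and the training set may be large, so there is no conflict with results on networks whose width grows with the data.

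Section 2 fixes terminology and lists the known facts that are used. Section 3 introduces monotone paths. Section 4 proves the classification. Section 5 derives its consequences for finite training sets and for paths in weight space, and section 6 concludes.

## 2 TERMINOLOGY AND BACKGROUND

### 2.1 Classifiers

Throughout, $N\ge3$ and $\mu$ is the standard Gaussian measure on $\mathbb R^N$. A *classifier* is a measurable set $h\subset\mathbb R^N$, namely the set of patterns labelled positive. The distance between two classifiers is

$$\rho(h,h')=\mu(h\,\triangle\,h').$$

Classifiers at distance zero are identified. The closure of a class $\mathcal H$ in this metric is written $\overline{\mathcal H}$.

The *boundary* $\partial h$ consists of the points at which every neighbourhood meets both $h$ and its complement in positive measure. A classifier is constant on each connected open set that misses its boundary.

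Let $\mathcal V_d$ be the space of real polynomials of degree at most $d$, and let $Z(p)$ be the real zero set of $p$. The *perceptron of order $d$* is the class

$$\mathcal P_d=\big\{\{p>0\}:p\in\mathcal V_d,\ p\ne0\big\}.$$

The map $p\mapsto\{p>0\}$ is continuous for $p\neq 0$, so $\mathcal P_d$ is compact.

### 2.2 Tame and Symmetric Classes

*Definable* means first order definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential function and the restrictions of analytic functions to compact boxes. A class $\mathcal H=\{h_\theta:\theta\in\Theta\}$, with $\Theta$ a subset of a Euclidean space, is *tame* if $\Theta$ and $\{(\theta,z):z\in h_\theta\}$ are definable. Every fixed network built from arithmetic operations, comparisons, exponentials and logarithms gives a tame class.

A class is *symmetric* if it is closed under invertible affine maps of $\mathbb R^N$ and under complementation, and contains a nonconstant classifier. A fully connected first layer with thresholds provides the first property. Reversing the signs of the output weights and threshold provides the second.

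We use the following facts (van den Dries, 1998, unless stated otherwise).

- **(T1)** Finitely many definable sets admit a common finite cylindrical decomposition into connected analytic cells (van den Dries & Miller, 1994). The fibres of a cell are cells. A definable equivalence relation has a definable set of representatives.
- **(T2)** For a nonempty definable set $A$, $\dim(\overline A\setminus A)<\dim A$. A definable subset of $\mathbb R^m\times\mathbb R^N$ of dimension at most $m+j$ has fibres of dimension at most $j$ over a dense subset of $\mathbb R^m$. A closed definable set of codimension at least two does not disconnect a connected manifold.
- **(T3)** A tame class has finite VC dimension. Hence, for each $\eta>0$, the frequencies of all its members in $P$ independent samples are within $\eta$ of their measures with probability at least $1-Ce^{-cP}$, where $C,c>0$ do not depend on $P$ (Vapnik & Chervonenkis, 1971).
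- **(T4)** The closure of a tame class under pointwise convergence of indicator functions is tame (van den Dries, 2005, building on Marker & Steinhorn, 1994).

By (T2), the boundary of a definable classifier has dimension exactly $N-1$ near each of its points.

**Lemma 1:** If $\mathcal H$ is tame and symmetric, then $\overline{\mathcal H}$ is compact, tame and symmetric.

**Proof:** Apply (T3) to symmetric differences of members of the pointwise closure. For each $\eta$ this gives a finite set such that two members agreeing on it are within distance $\eta$. Thus $\mathcal H$ is totally bounded, and its pointwise limits belong to $\overline{\mathcal H}$. Conversely, a sequence converging in $\rho$ has a subsequence converging almost everywhere, and any pointwise cluster point of that subsequence represents the limit. Tameness now follows from (T4). Invertible affine maps and complementation act continuously, so symmetry passes to the closure. ∎

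### 2.3 Polynomials

A nonconstant polynomial is *nonsingular* if its homogenization has nonzero gradient at each of its zeros in complex projective space. It is then irreducible. Two polynomials are *in general position* if their complex projective hypersurfaces meet transversally everywhere.

By Bertini's theorem, nonsingular polynomials of degree $d$ form an open dense subset of $\mathcal V_d$. So do those in general position with a given nonsingular polynomial. Since $N\ge3$, a transversal intersection of two hypersurfaces is irreducible, and its ideal is generated by the two equations (Hartshorne, 1977, II.8). Any nonempty open piece of its real part is Zariski dense in it. This gives:

- **(A)** Let $p,q$ be in general position. If a polynomial $r$ vanishes on a nonempty open piece of $Z(p)\cap Z(q)$, then $r=\alpha p+\beta q$, where $\alpha p$ and $\beta q$ have degree at most $\deg r$.

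## 3 TRAINING WITHOUT FORGETTING

Let $h$ be the student and $h^*$ the teacher. A classifier $g$ keeps every right answer of the student exactly when

$$h\cap h^*\subset g\subset h\cup h^*, \tag{1}$$

or equivalently $\rho(h,g)+\rho(g,h^*)=\rho(h,h^*)$. We then say that $g$ is *between* $h$ and $h^*$. A *gap* of a class is a pair of distinct members with no third member between them.

A complete metric space in which any two distinct points have a third between them is geodesic (Menger, 1928). Therefore, in a compact class without gaps, any $h$ and $h^*$ are joined by a path $h_t$, $0\le t\le1$, with $\rho(h_s,h_t)=|s-t|\,\rho(h,h^*)$. We call it a *monotone path*. It has three properties that will be used repeatedly.

1. It stays within distance $\rho(h,h^*)$ of $h$, and the set $h\triangle h_t$ grows with $t$.
2. The boundary $\partial h_t$ avoids every open set on which $h$ and $h^*$ have the same constant label.
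3. If $\partial h$ and $\partial h^*$ are smooth near a point and cross transversally there, the point belongs to $\partial h_t$ for all $t$.

The third property holds because one of the four quadrants at the crossing lies in $h\cap h^*$ and the opposite one lies outside $h\cup h^*$.

The next lemma is the segment argument of Perantonis and Virvilis (2000, Lemma 2).

**Lemma 2:** For $d\ge1$, the class $\mathcal P_d$ has no gap.

**Proof:** Let $\{p>0\}\ne\{p^*>0\}$. If $p$ and $p^*$ are linearly independent, the sets $\{(1-t)p+tp^*>0\}$ form a continuous path and satisfy (1). Otherwise the two classifiers are complementary, and every other member lies between them. ∎

## 4 PROOF OF THE CLASSIFICATION

In this section $\mathcal H$ is tame and symmetric, and $\overline{\mathcal H}$ has no gap. We establish the following statements in turn.

1. For a dense set of members, the boundary is made of pieces of nonsingular algebraic hypersurfaces of bounded degree.
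2. For a dense set of members, these pieces form no corners.
3. A piece of the highest degree $d$ is the entire boundary.
4. The class $\overline{\mathcal H}$ equals $\mathcal P_d$.

### 4.1 Local Linearity

We begin with a single smooth piece of boundary, written as a graph $y=u(c,x)$, where $z=(x,y)$ is the pattern and $c$ is a parameter. The next lemma is only a tool. It is a local real counterpart of the theorem of Enriques (1893) on the linearity of systems of curves. Its proof imitates projective reconstruction from two views (Hartley & Zisserman, 2004). The symbol $\nabla$ denotes the gradient in $c$.

**Lemma 3:** Let $u(c,x)$ be analytic for $c$ near $0$ in $\mathbb R^D$ and $x$ in an open ball of $\mathbb R^{N-1}$. Suppose that, for all $c$:

(i) the components of $\nabla u(c,\cdot)$ are linearly independent, and their span contains all affine functions of $x$;

(ii) for each $c'\ne c$, the vectors $\nabla u(c,x)$ at the points where $u(c,x)=u(c',x)$ do not span $\mathbb R^D$.

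Then, near some point of the hypersurface $y=u(c,x)$, there are analytic coordinates $w=w(c)$ and analytic functions $\phi(z)\in\mathbb R^D\setminus\{0\}$ and $\psi(z)\in\mathbb R$ such that the hypersurface has the equation

$$w\cdot\phi(z)+\psi(z)=0.$$

**Proof:** Put $G(x)=\nabla u(0,x)$. By (i), the values of $G$ span $\mathbb R^D$, and at each point $G$ and its first derivatives span at least three dimensions. In particular $D\ge3$.

Choose $x^1,\dots,x^{D-2}$ so that the vectors $G(x^j)$ are independent and, for each $i$, span $\mathbb R^D$ together with the first derivatives of $G$ at $x^i$. Each requirement can be met separately and fails only on an analytic set, so all can be met together.

Let $\Lambda$ be the plane orthogonal to all $G(x^j)$, and let $a,b$ be a basis of it. For nonzero $e\in\Lambda$, the function $e\cdot G$ has nonzero gradient at every $x^i$. Hence $(a\cdot G,\,b\cdot G)$ is a submersion at every $x^i$. In particular, $e\cdot G$ has a further simple zero near $x^1$ at which $G$ is not orthogonal to $\Lambda$. Thus

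$$e\cdot G\ \text{ has } D-1 \text{ simple zeros at which the values of } G \text{ are independent.} \tag{2}$$

This remains true for all vectors of $\mathbb R^D$ near $e$.

Replace $u$ by $\big(u(\varepsilon c,x)-u(0,x)\big)/\varepsilon$, with $\varepsilon$ small. This affects neither the hypotheses nor the conclusion. The new function is analytic also in $\varepsilon$, and equals $c\cdot G(x)$ at $\varepsilon=0$. The implicit function theorem now provides two constructions.

First, let $(c,c')$ be near a fixed pair of distinct points of $\Lambda$. The zeros in (2) continue analytically to zeros of $u(c',\cdot)-u(c,\cdot)$. Let $v(c,c')$ be the projection of $c'-c$ on the line orthogonal to the gradients $\nabla u(c,x)$ at these zeros. It is analytic in $(\varepsilon,c,c')$ and equals $c'-c$ at $\varepsilon=0$. By (ii),

$$v(c,c')\cdot\nabla u(c,x)=0\quad\text{whenever } u(c,x)=u(c',x). \tag{3}$$

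Second, for three parameters near a fixed affinely independent triple in $\Lambda$, there are $D-2$ *triple points*, one near each $x^i$, at which the three functions agree. For each of the three parameters, the gradients at these points are independent.

*The coordinates.* Put $B=v(a,b)$, and let $M$ be the derivative of $c\mapsto v(a,c)$ at $b$. It is close to the identity. If $u(a,x)=u(b,x)$, then differentiating (3) along the hypersurface $u(\cdot,x)=u(a,x)$ at $b$ gives

$$e\cdot\nabla u(b,x)=0\ \Longrightarrow\ Me\cdot\nabla u(a,x)=0. \tag{4}$$

Let $c$ be near $0$. By (3) and (4), the vectors $B$, $v(a,c)$ and $Mv(b,c)$ are orthogonal to $\nabla u(a,x)$ at all triple points of $(a,b,c)$. They are therefore coplanar. The last two are independent, so there are unique scalars $\lambda,\lambda'$ with

$$w(c):=\lambda\, v(a,c)=B+\lambda' Mv(b,c).$$

These scalars are analytic in $(\varepsilon,c)$. At $\varepsilon=0$ they equal $1$, and $w(c)=c-a$. Hence $w$ is a coordinate system on a fixed ball about $0$ for all small $\varepsilon$. By (3),

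$$\begin{aligned}u(c,x)=u(a,x)&\ \Longrightarrow\ w(c)\cdot\nabla u(a,x)=0,\\ u(c,x)=u(b,x)&\ \Longrightarrow\ (w(c)-B)\cdot M^{-T}\nabla u(b,x)=0.\end{aligned} \tag{5}$$

*Flatness.* Fix a nonzero multiple $c_1$ of $a+b$ in this ball. Let $c$ be near $0$ and $c'$ near $c_1$, and put $\delta=w'(c)\,v(c,c')$, where $w'$ is the Jacobian matrix.

At a triple point $x$ of $(a,c,c')$, the vector $v(c,c')$ is tangent at $c$ to the hypersurface $u(\cdot,x)=u(a,x)$. By (5), the vectors $w(c)$, $w(c')$ and $\delta$ are all orthogonal to $\nabla u(a,x)$. The first two are independent, so $\delta$ lies in the plane they span. Using $b$ in place of $a$, we find that $\delta$ also lies in the plane spanned by $w(c)-B$ and $w(c')-B$.

Both planes contain $w(c')-w(c)$. They are distinct unless $B$ lies in the first, so they are distinct for a dense set of pairs $(c,c')$. By continuity, $\delta$ is always parallel to $w(c')-w(c)$.

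For $z=(x,y)$ near $(x^1,0)$, choose $c=c(z)$ near $0$, analytic in $z$, with $u(c,x)=y$. Put

$$\phi(z)=w'(c)^{-T}\nabla u(c,x),\qquad\psi(z)=-w(c)\cdot\phi(z).$$

Since $c_1\cdot G(x^1)=0$, the hypersurface $u(\cdot,x)=y$ also passes near $c_1$. For every $c'$ on that part of it, (3) gives $\delta\cdot\phi(z)=0$, and hence $w(c')\cdot\phi(z)+\psi(z)=0$. One smooth hypersurface in $(c',z)$ is thus contained in another, so the two coincide locally. ∎

Affine symmetry now identifies the features $\phi$ and $\psi$.

**Lemma 4:** In Lemma 3, suppose also that every affine map near the identity carries the graph of $u(c,\cdot)$ locally onto the graph of some $u(c',\cdot)$, with $c'$ analytic in the map. Then, after multiplication by a common nonvanishing function, the components of $\Phi=(\phi,\psi)$ form a basis of $\mathcal V_n$ for some $n\ge1$.

**Proof:** Write $W=(w,1)$, and let $Z_w$ be the graph $W\cdot\Phi(z)=0$. On $Z_w$, the vector $\phi$ is a nonvanishing multiple of the gradient of $u$ in $w$, so its components are independent there. The components of $\Phi$ are also independent. Indeed, a relation $\alpha\cdot\phi+\beta\psi=0$ would give $\alpha=\beta w$ for every $w$.

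Let $\xi$ be an affine vector field on $\mathbb R^N$. Differentiating along its flow gives an analytic vector field $\zeta(w)$ such that

$$\zeta(w)\cdot\phi(z)+W\cdot\xi\Phi(z)=0\quad\text{whenever } W\cdot\Phi(z)=0. \tag{6}$$

Fix $z\in Z_w$ and differentiate twice in a direction $e$ orthogonal to $\phi(z)$. We obtain $\zeta''(w)[e,e]\cdot\phi(z)=0$. The argument for (2) applies at every $w$. It shows that, for an open set of $e$, these vectors $\phi(z)$ span $e^\perp$. Thus $\zeta''(w)[e,e]$ is parallel to $e$ for such $e$, and therefore for all $e$. In coordinates,

$$\partial_i\partial_j\zeta_k=\ell_i(w)\delta_{jk}+\ell_j(w)\delta_{ik}.$$

Given $i$ and $k$, choose $j\notin\{i,k\}$. Then $\partial_k\ell_i=\partial_j\partial_i\partial_k\zeta_j=0$. Hence $\zeta(w)$ is $(\ell\cdot w)w$ plus an affine function of $w$, with $\ell$ constant.

Substituting $w\cdot\phi=-\psi$ turns (6) into $W\cdot(\xi\Phi-L_\xi\Phi)=0$ for a constant matrix $L_\xi$. For fixed $z$, the admissible $W$ span $\Phi(z)^\perp$. Consequently

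$$\xi\Phi=L_\xi\Phi+m_\xi\Phi \tag{7}$$

for a scalar function $m_\xi$.

A constant matrix having every $\Phi(z)$ as an eigenvector is scalar, because the eigenvalue is locally constant and the values of $\Phi$ span. So $L_\xi$ is unique once its trace is set to zero. Equation (7) then gives $L_{[\xi,\xi']}=[L_{\xi'},L_\xi]$.

It follows that the matrices $L_i$ of the translations $\partial/\partial z_i$ commute. For the field $E=\sum z_i\,\partial/\partial z_i$ we have $L_i=[L_E,L_i]$. All positive powers of $L_i$ thus have trace zero, so $L_i$ is nilpotent. By (7), the vector $\exp(-\sum z_iL_i)\Phi(z)$ has constant direction. After removing a scalar factor,

$$\Phi(z)=\exp\Big(\sum z_iL_i\Big)\Phi_0,$$

which is polynomial in $z$.

Let $\mathcal V$ be the span of its components, and let $n$ be their largest degree. The space $\mathcal V$ is closed under differentiation, so it contains $1$. Equation (7) still holds, with new functions $m_\xi$. Applied to $1$, it shows that $m_\xi$ is a polynomial. Applied to an element of degree $n$, it shows that $m_\xi$ is constant.

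Hence $\mathcal V$ is invariant under all fields $z_i\,\partial/\partial z_j$. In particular it is graded. These fields act irreducibly on the forms of degree $n$, so $\mathcal V$ contains all such forms. Differentiating them gives $\mathcal V=\mathcal V_n$. ∎

### 4.2 Polynomial Boundaries

A *regular family* is an open subset of $\overline{\mathcal H}$, parametrized homeomorphically as $h_\theta$ by an open ball of some $\mathbb R^m$, together with polynomials $p_1(\theta),\dots,p_k(\theta)$, $k\ge1$, whose coefficients are analytic on the closed ball. We require that:

- the $p_j(\theta)$ are nonsingular, of fixed degrees $n_j$, and pairwise non-proportional;
- $\partial h_\theta\subset\bigcup_jZ(p_j(\theta))$, and each $Z(p_j(\theta))$ contains an $(N-1)$-dimensional piece of $\partial h_\theta$;
- each $\theta\mapsto[p_j(\theta)]$ is an open map into the projective space of $\mathcal V_{n_j}$.

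A member determines its polynomials up to order and scale.

**Lemma 5:** Every nonempty open subset of $\overline{\mathcal H}$ contains a regular family. The numbers $k$ and $n_j$ are bounded in terms of $\mathcal H$ alone.

**Proof:** By Lemma 1 and (T1), $\overline{\mathcal H}$ has an injective definable parametrization. Take a cell decomposition compatible with the parameter set and with the sets $\{z\in h_\theta\}$ and $\{z\in\partial h_\theta\}$.

On each cell $C$ of parameters, $\theta\mapsto h_\theta$ is continuous, because for almost every $z$ the point $(\theta,z)$ lies in a cell that is open in $C\times\mathbb R^N$. Each $C$ is a countable union of compact sets. By Baire's theorem, the image of one such compact set contains a nonempty open part of the given open set. By injectivity, this part is the homeomorphic image of an open subset of $C$. We identify $C$ with an open subset of $\mathbb R^m$. Since $\overline{\mathcal H}$ is connected and has more than one point, $m\ge1$.

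Consider a boundary cell over $C$ with fibres of dimension $N-1$. At least one exists, since only two classifiers have empty boundary. By (T2), over any open set of parameters it has a point whose neighbourhood meets no other non-open cell. In that neighbourhood, $h_\theta$ is one side of an analytic graph $y=u(\theta,x)$.

Move to a parameter at which the gradients of $u(\cdot,x)$, over all $x$, span a space of the largest possible dimension $D$. Choose $D$ points $x$ with independent gradients, and let $c(\theta)$ be the vector of heights of the graph over them. Locally, $c$ is a submersion and $u$ is constant on its fibres. So $u$ is an analytic function of $(c,x)$, and the components of $\nabla u$ are independent.

An affine map near the identity sends $h_\theta$ to a nearby member, whose heights depend analytically on the map. This is the hypothesis of Lemma 4. The maps $y\mapsto y+s\,\ell(x)$, with $\ell$ affine, complete the verification of (i).

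To verify (ii), join nearby members with coordinates $c\ne c'$ by a monotone path. It stays in the neighbourhood under consideration, so it gives a continuous path $c(t)$. By (1), $u(c(t),x)=u(c,x)$ at every $x$ where $u(c,x)=u(c',x)$. If the gradients at these points spanned $\mathbb R^D$, then $c$ would be an isolated solution of these equations, and the path could not leave it.

Lemmas 3 and 4 now give, on a smaller open set of parameters, a polynomial $p(\theta)=W\cdot\Phi\in\mathcal V_n$ that vanishes on an open piece of the fibre of our cell. It vanishes on the whole fibre, which is connected and analytic. The map $\theta\mapsto[p(\theta)]$ is open, and $\dim\mathcal V_n=D+1\le m+1$.

Repeat this for the finitely many boundary cells with fibres of dimension $N-1$. These fibres are dense in $\partial h_\theta$. Finally, shrink the parameter set so that all the polynomials are nonsingular and any two are proportional either always or never. Discard repetitions. ∎

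From now on, a regular family means one obtained in Lemma 5, or an affine image of one. We let $d$ be the largest degree that occurs in these families.

For a member $h$ of a regular family, call a point *simple* if it lies on exactly one $Z(p_j)$. Call a simple point *visible* if it belongs to $\partial h$. Near a simple point, $h$ is constant on each side of the hypersurface, and the two labels are the same for all nearby members of the family. Thus visibility and invisibility are both stable under perturbation.

The next lemma produces teachers whose boundaries cross the student's at prescribed places.

**Lemma 6:** Let $h$ belong to a regular family. Let $a_1,\dots,a_r$ and $b_1,\dots,b_r$ be simple points, the $a_s$ being affinely independent. Let $T$ be an invertible affine map with $Ta_s=b_s$. Suppose that for no $s$ does $T$ carry the hypersurface through $a_s$ onto the one through $b_s$. Then there are members $h^*$ of regular families, arbitrarily close to $Th$, such that:

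(a) each polynomial of $h^*$ is in general position with each polynomial of $h$;

(b) for each $s$, the two corresponding hypersurfaces meet at a point as close to $b_s$ as desired.

The point in (b) is simple for both classifiers. It has the visibility of $b_s$ for $h$ and that of $a_s$ for $h^*$.

**Proof:** Let $p$ be the polynomial that vanishes at $b_s$. On a small connected patch of the hypersurface around $a_s$, the function $p\circ T$ vanishes at $a_s$. By irreducibility it is nonzero somewhere else on the patch. The images of the $a_s$ can be moved independently. A small change of $T$ therefore makes each of these functions take both signs on its patch.

These sign changes persist under small perturbations within the regular family containing the image of $h$. Since each $[p_j]$ is an open map, section 2.3 shows that (a) holds on an open dense subset of that family. ∎

### 4.3 Absence of Corners

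For a member $h$ of a regular family, let $S_j$ be the closure of the set of visible simple points of $Z(p_j)$. Then $\partial h=\bigcup_jS_j$. Call $h$ *corner-free* if each $S_j$ is a union of connected components of $Z(p_j)$.

The idea of the next proof is that two faces meeting along an edge can be made to block each other. For a suitable teacher, each must finish moving before the other starts.

**Lemma 7:** Corner-free members are dense in $\overline{\mathcal H}$.

**Proof:** In a regular family, put $E_{ij}=\{(\theta,z):p_i(\theta)(z)=p_j(\theta)(z)=0\}$ for $i\ne j$. These sets have dimension at most $m+N-2$. Call a point *exceptional* if it belongs to some $E_{ij}$ and also to the closure of some $E_{i'j'}\setminus E_{ij}$. By (T2), for a dense set of $\theta$ the exceptional points over $\theta$ have dimension at most $N-3$. Fix such a $\theta$ and put $h=h_\theta$. We claim that

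$$\dim(S_i\cap S_j)\le N-3\qquad(i\ne j). \tag{8}$$

Suppose not. Choose a non-exceptional, non-isolated point $z$ of $S_i\cap S_j$. Take a neighbourhood of $(\theta,z)$ that meets only those hypersurfaces that pass through this point, and in which any point lying on two of them lies on all of them. Choose a second point $z'$ of $S_i\cap S_j$ in this neighbourhood.

Next choose a visible simple point $z_j\in S_j$ off the line $zz'$, and a visible simple point $z_i\in S_i$ off the plane $zz'z_j$. The second choice could fail only if $Z(p_i)$ were that plane, which is excluded by $z_j\notin Z(p_i)$.

Take visible simple points $a\in S_i$ and $b\in S_j$ very near $z$. Take visible simple points $a'\in S_j$ and $b'\in S_i$ very near $z'$. There is an affine map $T$, as close to the identity as we wish, with

$$Ta=b,\qquad Ta'=b',\qquad Tz_j=z_j,\qquad Tz_i=z_i.$$

It preserves neither $Z(p_i)$ nor $Z(p_j)$, because $b$ and $b'$ are simple. Being near the identity, it does not carry either onto the other. Lemma 6 gives a teacher $h^*$ near $h$, with polynomials $p_l^*$, and four crossings of visible pieces. Let $h_t$ be a monotone path from $h$ to $h^*$. It stays in the regular family and near $\theta$. Write $p_l(t)$ for its polynomials. All four crossings lie in $\partial h_t$ for every $t$.

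Near $z_j$ only the hypersurface $Z(p_j(t))$ is present, and near $z_i$ only $Z(p_i(t))$. By (A),

$$p_j(t)\in\operatorname{span}(p_j,p_j^*),\qquad p_i(t)\in\operatorname{span}(p_i,p_i^*). \tag{9}$$

Let $\Gamma$ be a small connected piece of the crossing $Z(p_j)\cap Z(p_i^*)$ near $b$. Neither $p_i$ nor $p_j^*$ vanishes on it. At each time, some $p_l(t)$ vanishes identically on $\Gamma$, and for each $l$ the set of such times is closed. For $l=j$ this set contains $0$ but not $1$.

By connectedness, there is a time $t$ at which $p_j(t)$ and a second polynomial both vanish on $\Gamma$. By the choice of neighbourhood, $p_i(t)$ vanishes there too. Equation (9) then forces

$$p_j(t)\propto p_j,\qquad p_i(t)\propto p_i^*.$$

The crossing near $b'$ likewise gives a time $t'$ with $p_i(t')\propto p_i$ and $p_j(t')\propto p_j^*$. Since $h\triangle h_s$ grows with $s$, the behaviour near $z_j$ requires $t<t'$. The behaviour near $z_i$ requires $t'<t$. This contradiction proves (8).

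At a point of $S_j$ lying in no other $S_i$, the boundary $\partial h$ is locally contained in the smooth hypersurface $Z(p_j)$, and so locally equals it. The relative boundary of $S_j$ in $Z(p_j)$ therefore has dimension at most $N-3$. By (T2) it cannot separate a component of $Z(p_j)$, so $h$ is corner-free. Lemma 5 now gives density. ∎

### 4.4 Pieces of the Highest Degree

Every $g\in\overline{\mathcal H}$ is a limit of corner-free members $g_\nu$. After passing to a subsequence, their normalized polynomials converge to nonzero polynomials $r_1,\dots,r_k\in\mathcal V_d$, with $k$ bounded independently of $g$. We call these *limit polynomials* of $g$. On a closed ball that misses all $Z(r_l)$, the $g_\nu$ are eventually constant. Hence

$$\partial g\subset\bigcup_lZ(r_l). \tag{10}$$

Corners may reappear in a limit, but not on a nonsingular piece of degree $d$.

**Lemma 8:** Let $g\in\overline{\mathcal H}$, let $q$ be nonsingular of degree $d$, and let $S$ be a connected component of $Z(q)$. If $S\cap\partial g$ has dimension $N-1$, then $S\subset\partial g$.

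**Proof:** Since $\deg r_l\le d$, each limit polynomial either is a scalar multiple of $q$ or vanishes only on a lower dimensional subset of $S$. Take $z,z'\in S$ outside these subsets, and join them by a path in $S$.

For large $\nu$, each hypersurface of $g_\nu$ whose polynomial tends to a multiple of $q$ is a connected graph over $S$ in a fixed thin neighbourhood of the path. Since $g_\nu$ is corner-free, the simple points of each graph are all visible or all invisible.

No other hypersurface of $g_\nu$ comes near $z$ or $z'$. At either point, the labels of $g_\nu$ on the two sides of this stack of graphs therefore differ exactly when the number of visible graphs is odd. In the limit, $z\in\partial g$ if and only if $z'\in\partial g$. The lemma follows because $\partial g$ is closed. ∎

This lets us follow a monotone path to a distant teacher, even when the path leaves every regular family.

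**Lemma 9:** If a member $h$ of a regular family has a polynomial $p$ of degree $d$, then $h=\{p>0\}$ or $h=\{p<0\}$.

**Proof:** It suffices to show that $\partial h=Z(p)$. Let $a_1$ be a visible simple point of $Z(p)$. By Lemma 8, its component $S$ lies in $\partial h$. If $\partial h\ne Z(p)$, there is a simple point $a_2$ that is either

(α) visible and on another hypersurface, or

(β) invisible and on $Z(p)$.

Choose distinct simple points $b_1,b_2\in S$ and an invertible affine map with $Ta_s=b_s$. Since $N\ge3$, its remaining freedom lets us make the image hypersurfaces transversal to $S$ at both points. Lemma 6 gives a teacher $h^*$ and meeting points $z_1,z_2\in S$. Let $p^*$ be the polynomial of $h^*$ corresponding to $p$. Take small coordinate boxes $B_1,B_2$ around $z_1,z_2$ in which the two hypersurfaces that meet there are coordinate hyperplanes. Let $h_t$ be a monotone path from $h$ to $h^*$.

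We first show that $[p]$ has a neighbourhood $\mathcal N$ in the projective space of $\mathcal V_d$ such that

$$\dim\big(Z(q)\cap\partial h_t\cap B_1\big)<N-1\quad\text{for all } t \text{ and all } [q]\in\mathcal N\setminus\{[p]\}. \tag{11}$$

For $q$ near $p$, the polynomial $q$ is nonsingular. The sets $Z(q)\cap B_1$ and $Z(q)\cap B_2$ are graphs over $S$, and they lie in one component of $Z(q)$. If (11) failed, Lemma 8 would place both graphs in $\partial h_t$. They would then avoid the open regions where $h$ and $h^*$ agree.

A graph that avoids the two agreeing quadrants at a crossing must contain the crossing. In $B_1$, this and (A) give $q\propto p+\lambda p^*$ with $\lambda\ne0$. In case (α), the same argument in $B_2$ gives $q(z_2)=0$. This is false, since $p(z_2)=0\ne p^*(z_2)$. In case (β), $Z(q)$ crosses $S$ transversally at $z_2$. But $h^*$ is constant on $B_2$, so it agrees with $h$ on one side of $S$, and the graph enters that side. This proves (11).

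Now let $\chi(t)=1$ if $S\subset\partial h_t$, and $\chi(t)=0$ otherwise. Let $t_\nu\to t$. By (10) and (11), $\partial h_{t_\nu}\cap B_1$ is covered by $S$ and by the zero sets of boundedly many polynomials outside $\mathcal N$. Along a subsequence these polynomials, once normalized, converge to limits that are not multiples of $p$.

Choose a point of $S\cap B_1$ at which none of the limits vanishes. In a small ball around it, $h_{t_\nu}$ is eventually constant on each side of $S$, and so eventually equals $h_t$ there. By Lemma 8, $\chi(t_\nu)=\chi(t)$ for large $\nu$ in the subsequence. Thus $\chi$ is continuous. But $\chi(0)=1$, while $\chi(1)=0$ by general position. This contradiction proves the lemma. ∎

### 4.5 The Classification

**Theorem 1:** Let $\mathcal H$ be a tame symmetric class on $\mathbb R^N$, $N\ge3$. Then $\overline{\mathcal H}$ has no gap if and only if $\overline{\mathcal H}=\mathcal P_d$ for some $d\ge1$.

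**Proof:** Sufficiency is Lemma 2. For necessity, keep the notation above. Applying Lemma 9 to the approximating members gives:

(∗) If $g\in\overline{\mathcal H}$ has a limit polynomial $r$ of degree $d$, then its approximating members eventually belong to $\mathcal P_d$, and $g=\{\pm r>0\}$.

*First, $\mathcal P_d\subset\overline{\mathcal H}$.* By Lemma 9 and symmetry, $\overline{\mathcal H}$ contains $\{p>0\}$ for all $p$ in a nonempty open set $\Omega\subset\mathcal V_d$ of nonsingular polynomials of degree $d$ with real zeros. We may take $\Omega$ invariant under change of sign and under invertible affine substitutions.

Let $q$ be any nonsingular polynomial of degree $d$ with a real zero. By an affine substitution followed by a perturbation, choose $p\in\Omega$ in general position with $q$ and sharing a real zero with it. For small $\varepsilon>0$, both

$$h=\{\varepsilon q+p>0\}\quad\text{and}\quad h^*=\{\varepsilon q-p>0\}$$

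belong to $\overline{\mathcal H}$. Their boundaries cross along $Z(p)\cap Z(q)$.

Along a monotone path from $h$ to $h^*$, each $h_t$ has a limit polynomial that vanishes on a piece of this crossing. By (A), that polynomial is a linear combination of $p$ and $q$ and has degree $d$. By (∗) and (1), $h_t=\{\varepsilon q+\tau p>0\}$ for some $\tau\in[-1,1]$. These classifiers form a simple arc from $h$ to $h^*$, so the path covers the arc. Taking $\tau=0$ gives $\{q>0\}\in\overline{\mathcal H}$. Such classifiers are dense in $\mathcal P_d$, which proves the inclusion.

*Second, $\overline{\mathcal H}\subset\mathcal P_d$.* By Lemmas 5 and 9, it suffices to exclude a regular family whose degrees are all less than $d$. Let $g$ be a member of one, with polynomials $p_1,\dots,p_k$, and put $s=\min(k,d+1)$. For each $j\le s$, choose a visible simple point of $Z(p_j)$ and a small connected patch around it.

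Since $N\ge 3$, there is a product of $d$ affine functions that vanishes at these $s$ points and is divisible by no $p_j$. The values of an element of $\mathcal V_d$ at $d+1$ distinct points can be prescribed freely. A small perturbation therefore gives a polynomial $p\in\mathcal V_d$ that takes both signs on every patch. Perturb again so that $p$ is nonsingular of degree $d$ and in general position with every $p_j$. Join $g$ to $\{p>0\}$ by a monotone path $g_t$. Each $\partial g_t$ contains a piece $\Gamma_j$ of $Z(p)\cap Z(p_j)$, for every $j\le s$.

Suppose $k\le d+1$. For small $t$, the member $g_t$ lies in the regular family, and its polynomial $p_j(t)$ vanishes on $\Gamma_j$. Since $\deg p_j<d$, (A) gives $p_j(t)\propto p_j$ for every $j$. Only finitely many classifiers have their boundary in $\bigcup_jZ(p_j)$. This is impossible, because the path is injective.

Suppose $k>d+1$. By (10), any list of limit polynomials of $\{p>0\}$ contains a multiple of $p$. By (∗) and Lemma 7, a neighbourhood of $\{p>0\}$ in $\overline{\mathcal H}$ therefore lies in $\mathcal P_d$. For $t<1$ near $1$ we thus have $g_t=\{q>0\}$, where $q\in\mathcal V_d$ is not proportional to $p$. The complex intersection of $p=0$ and $q=0$ contains the Zariski closures of $\Gamma_1,\dots,\Gamma_{d+1}$. These are distinct irreducible varieties of codimension two, each of degree at least $d$. Their total degree exceeds $d^2$, contrary to Bézout's theorem. ∎

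Neither tameness nor either of the two symmetries can be omitted. The following three classes have no gap:

- The class of all measurable sets is symmetric but not tame.
- The sets $\{p>0\}$ with $p\neq 0$ concave of degree at most two are not closed under complementation.
- The sets $\{\alpha|z|^2+\ell(z)>0\}$ with $\ell$ affine are not closed under affine maps.

## 5 CONSEQUENCES FOR MULTILAYERED NETWORKS

### 5.1 Finite Training Sets

A gap is a property of the closure and of the whole input space. We now show that it obstructs the actual network on finite data. Given $P$ training patterns, call two classifiers *$\varepsilon$-close* if their distance is at most $\varepsilon$ and they disagree on at most $\varepsilon P$ patterns.

**Theorem 2:** Let $\mathcal H$ be tame and symmetric, with $N\ge3$, and suppose that $\overline{\mathcal H}$ is not one of the classes $\mathcal P_d$. Then there is $\gamma>0$ with the following property. For every $\varepsilon\in(0,\gamma/3)$ there are a student $s\in\mathcal H$ and a teacher $s^*\in\mathcal H$ with $\rho(s,s^*)\ge\gamma$, and constants $C,c>0$, such that for $P$ independent standard Gaussian patterns labelled by $s^*$, with probability at least $1-Ce^{-cP}$:

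(a) the student has at least $\gamma P$ wrong bits and at least one right bit;

(b) every $g\in\mathcal H$ that keeps all right bits of the student is $\varepsilon$-close to $s$ or to $s^*$.

**Proof:** By Theorem 1 there is a gap $(h,h^*)$. Put $\gamma=\rho(h,h^*)/2$. We have $2\gamma<1$, since every classifier lies between two complementary ones.

The measure of the set on which $s$ is right and $g$ is wrong equals

$$F(g,s,s^*)=\tfrac12\big(\rho(s,g)+\rho(g,s^*)-\rho(s,s^*)\big).$$

This function is continuous, and $F(g,h,h^*)$ vanishes on $\overline{\mathcal H}$ only at $g=h$ and $g=h^*$. By compactness there is $\eta\in(0,\varepsilon/4)$, with $2\gamma+3\eta<1$, such that the following holds. If $s,s^*$ are within $\eta$ of $h,h^*$ and $F(g,s,s^*)\le\eta$, then $g$ is within $\varepsilon/4$ of $h$ or of $h^*$.

Choose such $s,s^*\in\mathcal H$. Apply (T3) with accuracy $\eta$ to the sets measured by $F$ and to the symmetric differences of members of $\mathcal H$. Statement (a) follows at once. If $g$ keeps all right bits, then $F\le\eta$. So $g$ is within $\varepsilon/2$ of $s$ or of $s^*$, and (b) follows. ∎

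Consequently, an algorithm that starts from $s$ and never loses a right bit has only two options. It keeps at least $(\gamma-\varepsilon)P$ wrong bits for ever, or it corrects at least $(\gamma-2\varepsilon)P$ of them in a single update. The second option is unavailable to any algorithm that changes the classifier continuously in $\rho$.

### 5.2 Standard Architectures

**Corollary 1:** Let $N\ge3$. The conclusion of Theorem 2 holds for every tame symmetric class whose closure contains the wedge $\{z_1>0,\ z_2>0\}$. In particular, it holds for fully connected networks of any fixed depth and widths, with thresholds and with at least two units in the first hidden layer, whose activation is the hard limiter, the logistic function, tanh, ReLU or softplus.

**Proof:** A polynomial that changes sign across one half of the hyperplane $z_1=0$ contains the factor $z_1$ to an odd power. It then changes sign across the other half as well. So the wedge belongs to no $\mathcal P_d$.

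Each listed activation $\sigma$ is nondecreasing, nonconstant and bounded below. For small $\delta>0$, the sets

$$\{\sigma(-\lambda z_1)+\sigma(-\lambda z_2)<2\inf\sigma+\delta\}$$

tend to the wedge as $\lambda\to\infty$. One unit in each later layer suffices to pass this comparison to the output. ∎

### 5.3 Paths in Weight Space

For analytic networks the result can be stated in terms of the weights and the number of wrong bits alone. A pattern with output zero is counted as wrong.

**Corollary 2:** Let $f(\theta,z)$ be definable and analytic on $\mathbb R^m\times\mathbb R^N$, $N\ge3$. Suppose that the sets $\{f(\theta,\cdot)>0\}$ with $f(\theta,\cdot)\not\equiv0$ form a symmetric class whose closure is not one of the $\mathcal P_d$. Then there are arbitrarily large training sets that the network classifies perfectly for some weights, together with initial weights, having the following property. On every continuous weight path from those initial weights along which the number of wrong bits never increases, a fixed positive fraction of the bits remains wrong.

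**Proof:** Take the student and training set of Theorem 2. Almost surely neither the student's output nor the teacher's vanishes on a pattern.

Let $R(t)$ be the set of right bits along the path. By continuity, $R(t)\subset R(t')$ for all $t'$ near $t$. Since $|R|$ never decreases, equality holds for nearby $t'<t$. Hence no right bit is ever lost.

In particular, $f(\theta(t),\cdot)$ never vanishes identically. Its zero set is thus null, and the classifier varies continuously in $\rho$. By Theorem 2(b) it remains $\varepsilon$-close to the student. ∎

Corollary 2 covers the logistic, tanh and softplus networks of Corollary 1. With hard limiter or ReLU units, a continuous change of weights can relabel an open region at once. For those networks Theorem 2 shows that such a jump is necessary, but it does not exclude one.

## 6 CONCLUSIONS

We have asked how far the constraint of never losing a right bit can be carried beyond the single-layered perceptron. For tame symmetric classes with at least three inputs, the main results are:

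- the closure of the class has a third classifier between any two exactly when it is the complete perceptron of some order;
- in every other case there are realizable tasks on which, with high probability for large random training sets, a learner that forgets nothing must either stall or remove almost all its errors in one update;
- for analytic networks in this second case, including the standard sigmoid networks with at least two units in the first hidden layer, there are realizable tasks and initial weights from which no continuous weight path with a non-increasing number of wrong bits reaches a solution.

Two questions remain open:

- The case of two inputs. There the crossing of two boundaries is typically a finite set, so Lemma 3 and property (A) are no longer available.
- Quantitative bounds. The constants in Theorem 2 come from compactness. It would be useful to know how the width of a gap, and the number of patterns needed to reveal it, depend on the size of the network.
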